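# The Finite-Sample Modulation of Fréchet Means on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance modulation compares the mean squared error of a sample Fréchet mean with that of a Euclidean average. We determine it on spheres when the dimension and the sample size vary together, without assuming symmetry, hemispherical support or a nonsingular Hessian.

We first prove a dimension-free linear expansion of the sample mean around a point *inside* the unit ball. The Hessian correction, evaluated at that point, gives the modulation with an explicit relative error. For laws without a dominant direction, the whole modulation curve then reduces to one scalar equation. This yields an arctangent law for dimensionally comparable families, uniformly over all sample sizes, and the exact growth of the modulation before it reaches its plateau. Finally, the plug-in Hessian correction estimates the finite-sample error rather than its large-sample limit. In high dimension it therefore remains valid for smeary laws.

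## 1. Introduction

### 1.1. Fréchet means and the Hessian correction

Directions and preshapes of landmark configurations are points of a unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, whose dimension is often not small compared with the sample size. Let $m\ge2$, let $d$ be the geodesic distance, and let $X,X_1,\dots,X_n$ be i.i.d. on $\mathbb S^m$. Write $P_n$ for the average over the sample, and set
$$F(p):=\mathbb E\,d^2(p,X),\qquad F_n(p):=P_n\,d^2(p,X).$$
Throughout, $\mu$ is any minimizer of $F$ on the sphere, and $\hat\mu_n$ is any measurable minimizer of $F_n$. Put $R:=d(\mu,X)$, $Y:=\log_\mu X$ and $\Sigma:=\mathbb E[YY^{\mathsf T}]$.

For a fixed, sufficiently regular law, $\sqrt n\log_\mu\hat\mu_n$ is asymptotically normal with covariance $4H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian of $F$ at $\mu$ (Bhattacharya and Patrangenaru, 2005). If $H$ is singular, convergence can be slower than $n^{-1/2}$. Such laws are called *smeary* (Eltzner and Huckemann, 2019; Eltzner, 2022).

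### 1.2. Variance modulation and the curse of dimensionality

The following notion is due to Pennec (2019) and Hundrieser, Eltzner and Huckemann (2020).

**Definition 1.1 (Variance modulation).** Let $V:=\mathbb ER^2>0$. The modulation at sample size $n$ and, for invertible $H$, its classical limiting value are
$$\mathfrak m_n:=\frac{n\,\mathbb E\,d^2(\hat\mu_n,\mu)}{V},\qquad \mathfrak m_\infty:=\frac{\operatorname{tr}(4H^{-1}\Sigma H^{-1})}{V}.$$

Finite sample smeariness concerns the curve $n\mapsto\mathfrak m_n$. Eltzner, Hundrieser and Huckemann (2021) describe its typical shape from simulations on the circle: growth like a power of $n$, followed by a plateau. Pal (2026, Theorem 6.3) proves, for certain rotationally symmetric families on spheres, that the plateau $\mathfrak m_\infty$ rises with the dimension, and identifies its limit. In that theorem $n$ tends to infinity before $m$ does. It leaves open how large $\mathfrak m_n$ is, when the plateau is reached, and what the Hessian correction measures before then.

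Pennec (2019) expands $\mathfrak m_n$ for highly concentrated laws. Dimension-free upper bounds are due to Le Gouic et al. (2023). For supports in any ball of radius less than $\pi/2$, they were obtained by Schötz (2026) and by Boukhateb, Brunel and Stromme (2026). These bounds do not give the value of $\mathfrak m_n$, and they degenerate as the radius approaches $\pi/2$.

### 1.3. Main results and contribution

The first result, Theorem 3.4, allows an arbitrary covariance spectrum. An equation involving only the law and $n$ defines a point $a$ of the open unit ball, a number $\ell>0$, and a Hessian-corrected covariance $\Gamma$ at $a$. Up to relative error $(n\ell^2)^{-1/2}$, the vector $\hat\mu_n-a$ is an average of centered i.i.d. vectors with covariance $\Gamma$. Once $n\ell^2\ge C\log n$,
$$\boxed{\ \mathfrak m_n=\frac{\operatorname{tr}\Gamma+n|a-\mu|^2}{V}\Big(1+O\big((n\ell^2)^{-1/2}\big)\Big).\ }$$
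The constants depend neither on $m$ nor on $H$. Suppose that $m\gg\sqrt n$, that the law avoids the antipode, and that a fixed part of its variance is spread over a fixed proportion of the directions. Proposition 3.5 shows that consistency of $\hat\mu_n$ alone then gives $n\ell^2\to\infty$.

The second result, Theorem 4.2, treats laws without a dominant direction and has no support condition. It states that $d(\hat\mu_n,\mu)/\theta_n\to1$ in $L^2$, where
$$\boxed{\ \tan\theta_n\;\mathbb E\big[\cos R\;w(\cos\theta_n\cos R)\big]=\sqrt{V/n},\qquad w(t)=\frac{\arccos t}{\sqrt{1-t^2}}.\ }$$
So the modulation curve depends only on the law of $R$. For the families of Pal (2026), Corollary 4.3 gives
$$\mathfrak m_n\sim\frac nV\arctan^2\sqrt{V\mathfrak m_\infty/n}\qquad(m\to\infty),$$
uniformly in $n\ge1$. Corollary 4.4 gives the power-law regime with its constant.

The third result is inferential. In the settings of both theorems, the plug-in Hessian correction of Pal (2026) consistently estimates the finite-sample dispersion of $\hat\mu_n$, even when $H=0$ (Theorems 5.1 and 5.2). This gives confidence balls with sharp first-order radius and a two-sample test, without resampling.

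The results do not describe a smeary law in fixed dimension, where the limit is non-Gaussian. The inferential statements are of first order, and we do not derive tests of exact level $\alpha$.

### 1.4. Organization of the paper

Section 2 extends the Fréchet function to the ball and records the Hessian formulas. Section 3 proves the general expansion. Section 4 computes the modulation curve. Section 5 treats estimation and testing.

The Euclidean norm is $|\cdot|$, and $\preceq$ is the order on symmetric matrices. The constant $C$ may change from line to line. In asymptotic statements, the dimension and the law may both depend on $n$.

## 2. Convex extension and Hessian formulas

### 2.1. The squared distance as a function of the inner product

For $t>-1$, set
$$w(t):=\int_0^\infty\frac{du}{\cosh u+t},\qquad k(t):=-w'(t),\qquad \phi(t):=2\int_t^1w(v)\,dv.$$
Then $w(\cos r)=r/\sin r$ and $k(\cos r)\sin^2r=1-r\cot r$. Also $\phi(t)=\arccos^2t$ on $[-1,1]$, by continuity at $-1$. The functions $w$ and $k$ are smooth, positive and decreasing, and
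$$w(t)\asymp(1+t)^{-1/2},\qquad k(t)\asymp(1+t)^{-3/2}\qquad(-1<t\le2).\tag{2.1}$$
In particular, $\phi$ is convex.

**Lemma 2.1 (Taylor remainder).** *Let $D(t',t):=\phi(t')-\phi(t)+2w(t)(t'-t)$. For $t\in(-1,2]$ and $t'\in[-1,2]$,*
$$C^{-1}(t'-t)^2\le D(t',t)\le Ck(t)(t'-t)^2 ,$$
*with an absolute constant $C$.*

*Proof.* We have
$$D(t',t)=2(t'-t)^2\int_0^1(1-v)\,k\big(t+v(t'-t)\big)\,dv.$$
The lower bound follows from $k\ge k(2)$. Since $1+t+v(t'-t)\ge(1-v)(1+t)$, the integrand is at most $Ck(t)(1-v)^{-1/2}$. This gives the upper bound. ∎

The formula $F(p)=\mathbb E\,\phi(\langle X,p\rangle)$ extends $F$ to a convex function on the closed unit ball. In the interior, its gradient is $-2g$ and its Hessian is $2B$, where
$$g(p):=\mathbb E\big[w(\langle X,p\rangle)X\big],\qquad B(p):=\mathbb E\big[k(\langle X,p\rangle)XX^{\mathsf T}\big].$$
The sample versions are $F_n$, $g_n$ and $B_n$. They are defined wherever all $\langle X_i,p\rangle>-1$.

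### 2.2. The Hessian at a Fréchet mean

Write $T:=\langle X,\mu\rangle=\cos R$ and $Z:=X-T\mu$, so that $Y=w(T)Z$. Set
$$\lambda:=\mathbb E[R\cot R],\qquad K:=\mathbb E[k(T)ZZ^{\mathsf T}],\qquad\kappa:=\|K\|_{\rm op}.$$
If the law avoids a neighborhood of $-\mu$, then $H=2(\lambda I+K)$ on $\mu^\perp$ (Pal, 2026, Proposition 3.2). The next statement needs no such assumption. For its first assertion, see also Le and Barden (2014).

**Proposition 2.2 (Optimality conditions).** *For every law, $T>-1$ almost surely, and*
$$\mathbb E\,w(T)\le C,\qquad g(\mu)=\lambda\mu,\qquad \operatorname{tr}K=1-\lambda,\qquad \lambda\ge-\min\Big\{\kappa,\frac1{m-1}\Big\}.$$

*Proof.* For a unit vector $u\perp\mu$, let $f(t):=d^2(\mu\cos t+u\sin t,X)$. By nonnegative curvature, $f(t)-t^2$ is concave. So the quotients $(f(t)+f(-t)-2f(0))/t^2$ are at most $2$. They have nonnegative mean, because $\mu$ minimizes $F$.

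As $t\to0$, they tend to $-\infty$ if $T=-1$, and to $2R\cot R+2k(T)\langle Z,u\rangle^2$ otherwise. Fatou's lemma gives $T>-1$ almost surely, and
$$\mathbb E\big[R\cot R+k(T)\langle Z,u\rangle^2\big]\ge0.$$
Summing over an orthonormal basis gives $1+(m-1)\lambda\ge0$. As $R\cot R\le1$, we get $\mathbb E|Tw(T)|\le3$, and hence $\mathbb Ew(T)\le C$. The same display gives $\lambda\ge-\kappa$. The trace formula is the identity for $k$ above. Finally, the first-order condition $\mathbb EY=0$ holds by dominated convergence, and it says that $g(\mu)=\lambda\mu$. ∎

Applied to the empirical law, the proposition gives
$$g_n(\hat\mu_n)=\hat\lambda\hat\mu_n,\qquad \hat\lambda:=P_n[\hat R\cot\hat R],\qquad \hat R:=d(\hat\mu_n,X).\tag{2.2}$$

### 2.3. A comparison inequality

**Lemma 2.3 (Global comparison).** *Let $y\in\mathbb R^{m+1}$ satisfy $\langle X_i,y\rangle>-1$ for all $i$, and let $l\in\mathbb R$. Put $e:=g_n(y)-ly$ and $D_n(p):=P_nD(\langle X,p\rangle,\langle X,y\rangle)$. Then, for every $q\in\mathbb S^m$,*
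$$l|\hat\mu_n-y|^2+D_n(\hat\mu_n)\le l|q-y|^2+D_n(q)+2\langle e,\hat\mu_n-q\rangle .$$
*The population analogue holds for $\mu$ if $\langle X,y\rangle$ is bounded away from $-1$.*

*Proof.* For a unit vector $p$, we have $F_n(p)=F_n(y)-2\langle ly+e,p-y\rangle+D_n(p)$ and $-2\langle y,p-y\rangle=|p-y|^2+|y|^2-1$. Now use $F_n(\hat\mu_n)\le F_n(q)$. ∎

This is the Lagrange multiplier argument familiar from trust-region problems (Moré and Sorensen, 1983). We use it in place of uniform convergence, in the spirit of Hjort and Pollard (1993).

We also need three facts about averages $\bar U,\bar W$ of i.i.d. pairs of centered Euclidean vectors:
$$\mathbb E\big[|\bar U|^2|\bar W|^2\big]\le 3n^{-2}\,\mathbb E|U|^2\,\mathbb E|W|^2+n^{-3}\,\mathbb E\big[|U|^2|W|^2\big],\tag{2.3}$$
$$\operatorname{Var}|\bar U|^2\le2n^{-2}\operatorname{tr}\big[(\operatorname{Cov}U)^2\big]+n^{-3}\,\mathbb E|U|^4,\tag{2.4}$$
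$$\mathbb P(|\bar U|>t)\le2e^{-nt^2/(2b^2)}\quad\text{if }|U|\le b.\tag{2.5}$$
The first two follow by expanding the sums. The third is a case of Pinelis (1994, Theorem 3.5).

## 3. Finite-sample modulation for general laws

### 3.1. The effective center

Suppose that $0<|a|<1$, $\ell>0$ and $g(a)=\ell a$. Thus $a$ minimizes $F(p)+\ell|p|^2$ over the ball. Put
$$M:=\ell I+B(a),\qquad\tau:=a^{\mathsf T}M^{-1}a,\qquad G:=M^{-1}-\tau^{-1}M^{-1}aa^{\mathsf T}M^{-1}.$$
The matrix $G$ vanishes on $a$. On $a^\perp$ it is the inverse of the compression of $M$ to $a^\perp$. Define
$$\psi(x):=w(\langle x,a\rangle)\,Gx,\qquad \Gamma:=\mathbb E[\psi(X)\psi(X)^{\mathsf T}],\qquad s^2:=1-|a|^2 .$$
Then $\mathbb E\psi(X)=\ell Ga=0$. At $(a,\ell)=(\mu,\lambda)$, these formulas would give $G=2H^{-1}$ and $\Gamma=4H^{-1}\Sigma H^{-1}$.

Convexity gives $\langle g(a)-g(\mu),a-\mu\rangle\le0$. After substituting $g(a)=\ell a$ and $g(\mu)=\lambda\mu$, this reads
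$$(\ell+\lambda)\,|a-\mu|^2\le(\ell-\lambda)\,s^2 .\tag{3.1}$$

**Definition 3.1 (Effective center).** The pair $(a,\ell)$ is an *effective center* at sample size $n$ if
$$\boxed{\ g(a)=\ell a,\qquad |a|^2+\frac{\operatorname{tr}\Gamma}{n}=1.\ }$$
We write $N:=n\ell^2$ and $\Delta:=P_n\psi$. The second equation says that $\mathbb E|a+\Delta|^2=1$.

The results below hold for every solution. Existence is treated in Proposition 3.5.

**Assumption 3.2 (Separation and nondegeneracy).** For some $\delta\in(0,1)$, we have $\langle X,a\rangle\ge-1+\delta$ almost surely, and $\operatorname{tr}\Gamma\ge\delta$.

Until the end of Section 3.2, constants depend only on $\delta$. The weights $w$ and $k$ at $\langle X,a\rangle$ lie in $[1/C,C]$. Since $GMG=G\preceq M^{-1}$,
$$\mathbb E[XX^{\mathsf T}]\preceq CM,\qquad\Gamma\preceq CM^{-1},\qquad|\psi|\le C/\ell .\tag{3.2}$$
Thus $\delta\le ns^2\le C/\ell^2$, which gives $\ell\le C$ and $s^2\le C/N$. For large $N$, it follows that $|a|\ge1/2$, $\tau\ge1/C$ and $n\ell\ge1$.

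We use the dual norms $\|x\|^2:=x^{\mathsf T}Mx$ and $\|x\|_*^2:=x^{\mathsf T}M^{-1}x$. They satisfy
$$\sqrt\ell\,|x|\le\|x\|\le C|x|,\qquad \|x\|_*\le|x|/\sqrt\ell.$$
Set
$$\zeta:=\tau^{-1}a^{\mathsf T}M^{-1}\big(g_n(a)-\ell a\big),\qquad y:=a+\Delta,\qquad\sigma:=\mathbb E\|\Delta\|_*^2\le s^2/\ell .$$
By the definition of $G$,
$$g_n(a)=(\ell+\zeta)a+M\Delta.\tag{3.3}$$

### 3.2. Dimension-free linearization

**Lemma 3.3 (Control of the remainder).** *Let $(a,\ell)$ be an effective center satisfying Assumption 3.2, with $N\ge C$. Let $\Omega$ be the event*
$$|\zeta|\le\ell/2,\qquad\|B_n(a)-B(a)\|_{\rm HS}\le\ell/2,\qquad|\Delta|\le\delta/4 .$$
*On $\Omega$, put $e:=g_n(y)-(\ell+\zeta)y$. Then $\mathbb P(\Omega^c)\le Ce^{-N/C}$, and*
$$\mathbb E\big[(\|e\|_*^2+\|\hat\mu_n-y\|^2)\mathbf 1_\Omega\big]\le C\sigma/n .$$

*Proof.* **Step 1: the event.** The variable $\zeta$ is the centered sample average of
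$$z(X):=\tau^{-1}w(\langle X,a\rangle)\,a^{\mathsf T}M^{-1}X.$$
By (3.2), $\mathbb Ez^2\le C/\tau\le C$. Also $z^2\le C/(\ell\tau)\le C/\ell$. Bernstein's inequality gives $\mathbb P(|\zeta|>\ell/2)\le2e^{-N/C}$. The other two conditions are handled by (2.5).

On $\Omega$,
$$\tfrac12M\preceq\ell I+B_n(a)\preceq\tfrac32M,\qquad S_n:=P_n[XX^{\mathsf T}]\preceq CM.\tag{3.4}$$

**Step 2: a bound on $\Omega$.** Taylor's formula for $w$, together with (3.3), gives
$$e=\big(B(a)-B_n(a)\big)\Delta-\zeta\Delta+P_n[r(X)X],\qquad |r(X)|\le C\langle X,\Delta\rangle^2.$$
By Cauchy–Schwarz and (3.4),
$$\|P_n[rX]\|_*^2\le CP_nr^2\le C|\Delta|^2\|\Delta\|^2.$$

Let $q:=y/|y|$. Since $\Delta\perp a$, we have $|q-y|\le\big||y|^2-1\big|=\big||\Delta|^2-s^2\big|$. Apply Lemma 2.3 with $l=\ell+\zeta$. Lemma 2.1 and (3.4) turn it into
$$C^{-1}\|\hat\mu_n-y\|^2\le C|q-y|^2+2\|e\|_*\big(\|\hat\mu_n-y\|+C|q-y|\big).$$
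Hence $\|e\|_*^2+\|\hat\mu_n-y\|^2$ is at most a constant times
$$\big\|M^{-1/2}(B_n(a)-B(a))\big\|_{\rm HS}^2|\Delta|^2+\zeta^2\|\Delta\|_*^2+\|\Delta\|^2|\Delta|^2+\big(|\Delta|^2-s^2\big)^2.\tag{3.5}$$

**Step 3: expectations.** Let $\gamma_j:=\operatorname{tr}(M^j\Gamma)$, so that $\gamma_0=ns^2$ and $\gamma_{-1}=n\sigma$. Since $M\psi(X)=w(\langle X,a\rangle)X-z(X)a$, we have $\gamma_2\le C$. The sequence $(\gamma_j)$ is log-convex, so $\gamma_0\gamma_1\le\gamma_{-1}\gamma_2$. Together with $M\preceq CI$, this gives
$$(1+\gamma_1)\gamma_0\le C\gamma_{-1}.\tag{3.6}$$
Moreover,
$$\mathbb E\|X\|_*^2=\mathbb E[X^{\mathsf T}GX]+\tau^{-1}\mathbb E(a^{\mathsf T}M^{-1}X)^2\le C(1+\gamma_1).$$

Each of the first three terms of (3.5) has the form $|\bar U|^2|\bar W|^2$ with $|U|^2\le C/\ell\le Cn$.

- In the first and third terms, $\mathbb E|U|^2\le C(1+\gamma_1)$ and $\mathbb E|W|^2=\gamma_0$.
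- In the second term, $\mathbb E|U|^2\le C$ and $\mathbb E|W|^2=\gamma_{-1}$.

By (2.3) and (3.6), each has mean at most $C\gamma_{-1}/n^2$. By (2.4) and (3.2), the last term has mean at most
$$\frac{2\operatorname{tr}\Gamma^2}{n^2}+\frac{C\gamma_0}{n^3\ell^2}\le\frac{C\gamma_{-1}}{n^2}=\frac{C\sigma}{n}.\qquad∎$$

**Theorem 3.4 (Linearization and finite-sample modulation).** *Let $m,n\ge2$, and let $(a,\ell)$ be an effective center satisfying Assumption 3.2. There is a constant $C$, depending only on $\delta$, such that the following hold.*

1. *We have $\mathbb E|\Delta|^2=s^2$ and*
$$\mathbb E|\hat\mu_n-a-\Delta|^2\le C\Big(\frac{s^2}{N}+e^{-N/C}\Big).$$
*If $N\to\infty$ with $\delta$ fixed, then $|\hat\mu_n-a-\Delta|=O_{\mathbb P}(s/\sqrt N)$.*

2. *If $N\ge C\log n$, then*
$$\left|\frac{V\,\mathfrak m_n}{\operatorname{tr}\Gamma+n|a-\mu|^2}-1\right|\le\frac C{\sqrt N}.$$

*Proof.* **Proof of (1).** We may assume that $N$ is large, since the expectation is at most $9$. Lemma 3.3 gives
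$$\mathbb E[|\hat\mu_n-y|^2\mathbf 1_\Omega]\le C\sigma/(n\ell)\le Cs^2/N.$$
This already proves the statement in probability. By (2.3) and $ns^2\ge\delta$, we have $\mathbb E|\Delta|^4\le Cs^4$. On $\Omega^c$, use $|\hat\mu_n-y|\le2+|\Delta|$ and Cauchy–Schwarz.

**Proof of (2).** Let $u\perp a$ be a unit eigenvector for the largest eigenvalue of $G$. As $ns^2\le C\|G\|_{\rm op}^2$, we have $\|u\|^2=1/\|G\|_{\rm op}\le C/(s\sqrt n)$. The population form of Lemma 2.3, with base point $a$, multiplier $\ell$ and $q=a+su$, gives
$$|a-\mu|^2\le Cs^2\|u\|^2/\ell\le Cs/\sqrt N\le C/N.$$
Thus
$$r^2:=\mathbb E|y-\mu|^2=s^2+|a-\mu|^2\le C/N,\qquad \mathbb E|y-\mu|^4\le Cr^4.$$

The geodesic distance exceeds the chordal distance by at most a constant times the square of the latter. Since $|\hat\mu_n-\mu|\le2$, it follows that
$$\big|d(\hat\mu_n,\mu)-|y-\mu|\big|\le C|\hat\mu_n-y|+C|y-\mu|^2.$$
Taking $L^2$ norms,
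$$\Big|\big(\mathbb E\,d^2(\hat\mu_n,\mu)\big)^{1/2}-r\Big|\le C\big(r/\sqrt N+e^{-N/C}\big).$$
Because $r^2\ge\delta/n$, the exponential term is absorbed when $N$ is at least a large multiple of $\log n$. Finally, $nr^2=\operatorname{tr}\Gamma+n|a-\mu|^2$. ∎

### 3.3. Range of validity

Case (b) below makes no assumption on the Hessian.

**Proposition 3.5 (Existence of effective centers).** *Let $n\to\infty$. Suppose that $R\le\pi-\delta_0$ almost surely and $V\ge\delta_0$, for a fixed $\delta_0>0$. Assume one of the following.*

- *(a) $\sqrt n\,\lambda\to+\infty$.*
- *(b) $n=o(m^2)$, at least $\delta_0m$ eigenvalues of $\Sigma$ are at least $\delta_0/m$, and $d(\hat\mu_n,\mu)\to0$ in probability.*

*Then, for large $n$, there are effective centers that satisfy Assumption 3.2 with a fixed $\delta$, and for which $N\to\infty$ and $|a-\mu|\le(1+o(1))s$.*

*Proof.* **Step 1: the path of minimizers.** For $l>\max\{\lambda,-2\lambda\}$, let $a_l$ be the unique minimizer of $F(p)+l|p|^2$ on the closed ball. It depends continuously on $l$.

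If $a_l$ were on the sphere, uniqueness would force $a_l=\mu$. This is impossible, since the outward derivative at $\mu$ is $2(l-\lambda)>0$. So $a_l$ is interior and $g(a_l)=la_l$. Write $s_l$ and $\Gamma_l$ for the associated quantities.

By (3.1), $|a_l-\mu|^2\le3s_l^2$. So either $a_l$ is close to $\mu$, or $|a_l|$ is bounded away from $1$. In both cases $\langle X,a_l\rangle\ge-1+\delta$, with $\delta$ depending only on $\delta_0$.

If one $a_l$ is nonzero, then $\mathbb EX\ne0$, and all of them are nonzero. In that case
$$f(l):=s_l^2-\operatorname{tr}\Gamma_l/n$$
is continuous and tends to $1$ as $l\to\infty$.

If $\lambda>0$, then (3.1) shows that $a_l\to\mu$ as $l\downarrow\lambda$. So $f$ is negative near $\lambda$ and has a zero $\ell>\lambda$. This gives a solution with $N\to\infty$ in case (a).

**Step 2: case (b).** Fix $t>0$ and put $l:=t/\sqrt n$. We show that $f$ has a zero beyond $l$ for large $n$. As $t$ is arbitrary, this gives solutions with $N\to\infty$.

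By Step 1 we may assume $\lambda<l$. Also $-2\lambda\le2/(m-1)<l$ for large $n$. We claim that $s_l\to0$, and first conclude from this claim.

Since $\operatorname{tr}\Sigma\le\pi^2$, the $j$th largest eigenvalue of $\Sigma$ is of order $1/m$ for $\delta_0m/2\le j\le\delta_0m$. The matrix $\Sigma$ and the compression of $B(a_l)$ to $a_l^\perp$ are each comparable to a compression of $\mathbb E[XX^{\mathsf T}]$ to a hyperplane. By interlacing, at least $m/C$ of the eigenvalues $\beta_j$ of the compression of $B(a_l)$ are of order $1/m$. Hence
$$\frac{\operatorname{tr}\Gamma_l}n\ge\frac1{Cn}\sum_j\frac{\beta_j}{(\beta_j+l)^2}\ge\frac1{Ct^2}.$$
So $f(l)<0$ for large $n$, as required.

**Step 3: proof of the claim.** Suppose that $s_l^2\ge\eta>0$ along a subsequence. For fixed $\varepsilon\in(0,1)$, let $b:=\mu+\varepsilon(a_l-\mu)$. By convexity, $F(b)\le F(\mu)+\varepsilon l$ and $1-|b|^2\ge\varepsilon\eta$. Chebyshev's inequality shows that, with probability at least $1/2$,
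$$F_n(b)-F_n(\mu)\le\varepsilon(t+C)/\sqrt n.$$

Let $\mathcal W$ be the span of the eigenvectors of $\Sigma$ selected in Step 2, intersected with $\{b,g(b)\}^\perp$. Let $\xi$ be the projection of $g_n(b)$ onto $\mathcal W$. Its summands are centered and bounded, and their covariance on $\mathcal W$ is comparable to $I/m$. By (2.4), $|\xi|\ge1/(C\sqrt n)$ with probability tending to one. Also,
$$\mathbb E\langle X_1,\xi\rangle^2\le C/(nm)+C/n^2.$$

Apply Lemma 2.1 at the unit vector $p:=b+(1-|b|^2)^{1/2}\xi/|\xi|$. We get
$$F_n(p)\le F_n(b)-2\sqrt{\varepsilon\eta}\,|\xi|+O_{\mathbb P}(1/m+1/n).$$
For small $\varepsilon$, it follows that $\sqrt n\,(F_n(\hat\mu_n)-F_n(\mu))$ is below a negative constant with probability at least $1/2-o(1)$. On the other hand, convexity at $\mu$ and consistency give
$$F_n(\hat\mu_n)-F_n(\mu)\ge\lambda|\hat\mu_n-\mu|^2-2|g_n(\mu)-g(\mu)|\,|\hat\mu_n-\mu|\ge-o_{\mathbb P}(n^{-1/2}).$$
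This contradiction proves the claim.

**Step 4: the remaining assertions.** At the solutions obtained, $s^2\le C/N\to0$, so $|a-\mu|\to0$. Therefore $\ell=|g(a)|/|a|\le C$ and
$$\operatorname{tr}\Gamma\ge C^{-1}\mathbb E\sin^2R-o(1).$$
The right side is bounded away from zero, so Assumption 3.2 holds after decreasing $\delta$. Since $\lambda\ge-o(\ell)$, the last assertion follows from (3.1). ∎

**Remark 3.6 (Relation with earlier limit theorems).** For a fixed law that avoids the antipode and has $\lambda>0$, we have $(a,\ell)\to(\mu,\lambda)$. Theorem 3.4 and (3.1) then recover $\mathfrak m_n\to\mathfrak m_\infty$, without the moment condition in Pal (2026, Assumption 5.2).

Dai (2022) proves a central limit theorem centered at $\mu$ on the Hilbert sphere, for a fixed law whose support has diameter at most $\pi/2$. In Theorem 3.4, by contrast, $\ell$ may be much larger than $|\lambda|$, because the sampling noise itself regularizes the problem. Self-consistent regularization parameters are familiar in ridge regression; see Cheng and Montanari (2024).

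## 4. Curse of dimensionality: the explicit modulation curve

### 4.1. The radial equation

We now drop all support conditions. The absence of a dominant direction is expressed by smallness of $\kappa$. By (2.1), $\Sigma\preceq CK$ for every law. The reverse comparison holds when the law stays a fixed distance from $-\mu$. Every rotationally symmetric law has $\kappa\le1/(m-1)$.

**Definition 4.1 (Predicted error).** Let $L(c):=\mathbb E[Tw(cT)]$ for $0\le c\le1$. Let $\theta_n$ be the solution in $(0,\pi/2)$ of
$$\tan\theta\;L(\cos\theta)=\sqrt{V/n},\tag{4.1}$$
and put $\theta_n:=\pi/2$ if there is no solution.

The function $L$ is continuous and nonincreasing, with $L(1)=\lambda$. So the left side of (4.1) is strictly increasing where it is positive. A solution is therefore unique, and it exists exactly when $L(0)>0$.

**Theorem 4.2 (The modulation curve in high dimension).** *Let $n\to\infty$, let $V$ stay bounded away from zero, and suppose that*
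$$n\theta_n^2\kappa^2\to0.\tag{4.2}$$
*Put $\bar Y:=P_nY$ and $u:=\bar Y/|\bar Y|$. Then*
$$\hat\mu_n=\mu\cos\theta_n+u\sin\theta_n+o_{\mathbb P}(\theta_n).\tag{4.3}$$
*Moreover, $d(\hat\mu_n,\mu)/\theta_n\to1$ in $L^2$. In particular, $\mathfrak m_n\sim n\theta_n^2/V$.*

Condition (4.2) holds if $n\kappa^2\to0$. It also holds, at any rate of growth of $n$, if $\lambda>0$ and $\kappa/\lambda\to0$. In particular, for $1\ll n\ll m^2$ the theorem covers all rotationally symmetric laws with $V$ bounded below, including the smeary ones.

*Proof.* Write $c:=\cos\theta_n$, $s:=\sin\theta_n$ and $\ell:=\sqrt{V/n}/s$. Then (4.2) says that $\kappa=o(\ell)$.

Either $L(c)=\ell c$, or else $c=0$ and $-\kappa\le L(0)\le0$. In both cases $\ell\le C$, because $L\le\pi/2$. Hence $\kappa\to0$.

**Step 1: the change of weights.** Put $\rho:=w(cT)-w(T)$. It has the sign of $T$, and for large $n$,
$$\mathbb E[T\rho]=L(c)-\lambda\le2\ell.\tag{4.4}$$
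We have $1+cT\ge s^2/2$, and $1+c'T\ge(1+T)/2$ for all $c'\in[0,1]$. By (2.1) and the mean value theorem,
$$w(cT)\le C\min\{w(T),s^{-1}\},\qquad k(cT)\le C\min\{k(T),s^{-3}\},$$
$$C^{-1}s^2|T|\le|\rho|\le C|T|\min\{s^2k(T),\,w(T)\}.$$
The geometric mean of the two upper bounds gives $|\rho|\le Cs|T|/(1+T)$. Since $|Z|^2\le2(1+T)$, we deduce from (4.4) that
$$\mathbb ET^2\le C\ell/s^2,\qquad\mathbb E[\rho^2/k(T)]\le Cs^2\ell,\qquad\mathbb E[\rho^2|Z|^2]\le Cs\ell .\tag{4.5}$$

**Step 2: the gradient at $c\mu$.** Write
$$g_n(c\mu)=L_n\mu+\xi,\qquad L_n:=P_n[Tw(cT)],\qquad \xi:=\bar Y+P_n[\rho Z].$$
Using $\mathbb Ew(T)\le C$ and (4.5),
$$\frac{\operatorname{Var}L_n}{\ell^2}\le\frac{s^2\,\mathbb E[T^2w(cT)^2]}V\le C\min\{s,\ell/s^2\}\le C(\ell s)^{1/4}\to0.$$
Hence $L_n=\ell c+o_{\mathbb P}(\ell)$.

By Cauchy–Schwarz and the definition of $\kappa$,
$$|\mathbb E[\rho Z]|^2\le\kappa\,\mathbb E[\rho^2/k(T)]=o(\ell^2s^2).$$
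The last bound in (4.5) then shows that $\xi-\bar Y=o_{\mathbb P}(\ell s)$. By (2.4), $\operatorname{Var}(n|\bar Y|^2)\le C(\kappa+1/n)$. So $|\bar Y|=\ell s(1+o_{\mathbb P}(1))$.

Let $q:=c\mu+su$. Since $|q-\mu|\le\sqrt2\,s$, these estimates give
$$g_n(c\mu)=\ell'q+e',\qquad\ell'=\ell(1+o_{\mathbb P}(1)),\qquad|e'|=o_{\mathbb P}(\ell s).\tag{4.6}$$

**Step 3: comparison.** Separate the first observation from the others. This gives
$$\mathbb E[k(T_1)\langle Z_1,\bar Y\rangle^2]\le\frac{\operatorname{tr}(K\Sigma)}n+\frac{\pi^2\operatorname{tr}K}{n^2}\le\frac Cn\Big(\kappa+\frac1n\Big).$$
Since $\ell\ge\sqrt{V/n}$, it follows that
$$J:=P_n[k(cT)\langle Z,u\rangle^2]=O_{\mathbb P}(\kappa+1/n)=o_{\mathbb P}(\ell).\tag{4.7}$$

Use Lemma 2.3 with $y=c\mu$ and $l=0$. Lemma 2.1 gives $D_n(q)\le Cs^2J$. Since $-2\langle q,\hat\mu_n-q\rangle=|\hat\mu_n-q|^2$, (4.6) yields
$$\ell'|\hat\mu_n-q|^2+D_n(\hat\mu_n)\le Cs^2J+2|e'|\,|\hat\mu_n-q|.$$
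Therefore
$$|\hat\mu_n-q|=o_{\mathbb P}(s),\qquad D_n(\hat\mu_n)=o_{\mathbb P}(\ell s^2).\tag{4.8}$$
This proves (4.3), and hence $d(\hat\mu_n,\mu)/\theta_n\to1$ in probability.

**Step 4: second moments.** If $s$ stays away from zero, bounded convergence applies. Passing to subsequences, we may therefore assume $s\to0$.

The summands of $L_n$ are bounded by $C/s$ and have second moment at most $C/s$. Their mean is $\ell c$. Bernstein's inequality gives
$$\mathbb P(L_n<\ell/2)\le e^{-n\ell^2s/C}=e^{-V/(Cs)}=o(s^2).$$
So this event is negligible. On its complement, Lemma 2.3 with comparison point $\mu$ gives
$$\tfrac12\ell\,|\hat\mu_n-\mu|^2\le2|\xi|\,|\hat\mu_n-\mu|+D_n(\mu).$$

The vector $\xi$ is an average of bounded vectors with mean $o(n^{-1/2})$. Hence $\mathbb E|\xi|^4\le C(\ell s)^4$. The summands of $D_n(\mu)$ satisfy
$$D(T,cT)\le D(T,cT)+D(cT,T)=2(1-c)T\rho,\qquad D(T,cT)\le Ck(cT)s^4\le Cs.$$
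By (4.4), $\mathbb ED_n(\mu)^2\le C(\ell s^2)^2+C\ell s^3/n\le C(\ell s^2)^2$. Consequently,
$$\mathbb E\big[|\hat\mu_n-\mu|^4\,\mathbf 1_{\{L_n\ge\ell/2\}}\big]\le Cs^4.$$
This gives the required uniform integrability. ∎

### 4.2. Dimensionally comparable families

Following Pal (2026, Definition 6.1), fix $R_*\in(0,\pi/2]$ and a profile $f\ge0$. For each $m\ge2$, consider the rotationally symmetric law whose radial density on $[0,R_*]$ is proportional to $f(r)\sin^{m-1}r$.

**Corollary 4.3 (Arctangent law).** *Suppose that $f$ has positive integral over every left neighborhood of $R_*$. If $R_*=\pi/2$, suppose also that $f$ is bounded above and away from zero near $\pi/2$. Then*
$$\lim_{m\to\infty}\ \sup_{n\ge1}\ \left|\frac{\mathfrak m_n}{(n/V)\arctan^2\sqrt{V\mathfrak m_\infty/n}}-1\right|=0 .$$
*In particular, as $m\to\infty$, we have $\mathfrak m_n/\mathfrak m_\infty\to1$ if and only if $n/\mathfrak m_\infty\to\infty$.*

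*Proof.* At the pole, $\lambda>0$. So the pole is the unique Fréchet mean, by the population form of Lemma 2.3. As $m\to\infty$, the radius $R$ tends to $R_*$ in probability.

If $R_*<\pi/2$, then $\lambda\to R_*\cot R_*>0$. If $R_*=\pi/2$, Laplace's method gives $\lambda\asymp\mathbb ET\asymp m^{-1/2}$ and $\mathbb ET^2\asymp m^{-1}$. In both cases $\kappa/\lambda\to0$, and $\mathfrak m_\infty=(\lambda+\kappa)^{-2}\sim\lambda^{-2}$. It suffices to treat sequences along which $n\to\infty$ or $n$ is constant.

Let $n\to\infty$. We have
$$0\le L(\cos\theta_n)-\lambda\le C\theta_n^2\,\mathbb ET^2=o(\lambda),$$
where we use $\theta_n\to0$ in the case $R_*<\pi/2$. So $\tan\theta_n\sim\sqrt{V\mathfrak m_\infty/n}$, and Theorem 4.2 applies.

Let $n$ be constant. The tangent directions of the observations become orthonormal, as in Hall, Marron and Neeman (2005). If $q$ is the normalized sum of the observations, all $\langle X_i,q\rangle$ tend in probability to the same $t>0$. Thus $g_n(q)=tw(t)q+o_{\mathbb P}(1)$. Lemma 2.3 with $y=q$ gives $|\hat\mu_n-q|\to0$ in probability.

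Finally, $d(q,\mu)\to\arctan(\tan R_*/\sqrt n)$ in probability, and $V\mathfrak m_\infty\to\tan^2R_*$ in $(0,\infty]$. Bounded convergence completes the proof. ∎

For the uniform law on a hemisphere, $V\mathfrak m_\infty\sim\pi m/2$. The root mean squared error is therefore asymptotic to $\arctan\sqrt{\pi m/(2n)}$, whatever the relation between $n$ and $m$.

### 4.3. The power-law regime

**Corollary 4.4 (Crossover to the smeary rate).** *Suppose that $R$ is bounded away from $\pi$, and that $V$ and $\beta:=\mathbb E[T^2k(T)]$ are bounded away from zero. Let $n\to\infty$ with $n\kappa^3\to0$ and $n^{1/3}\lambda$ bounded above. Let $x_n$ be the positive root of*
$$n^{1/3}\lambda\,x+\tfrac12\beta x^3=\sqrt V.$$
*Then $\mathfrak m_n\sim x_n^2\,n^{2/3}/V$. In particular, if $\lambda\le0$, as is the case whenever $H$ is singular, then*
$$\mathfrak m_n\sim\Big(\frac{2n}{\beta V}\Big)^{2/3}.$$

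*Proof.* We have $L(\cos\theta)=\lambda+\beta\theta^2/2+O(\theta^4)$ and $n^{1/3}\lambda\ge-n^{1/3}\kappa\to0$. Substituting $\theta=xn^{-1/6}$ in (4.1) gives $\theta_n\sim x_nn^{-1/6}$, with $x_n\asymp1$. Condition (4.2) then follows from $n\kappa^3\to0$. ∎

**Example 4.5 (A long stretch of finite sample smeariness).** Take the rotationally symmetric law with $R=\pi/4$ with probability $3/4$, and $R=3\pi/4$ otherwise. Then $\lambda=0$, $\beta=1$ and $V=3\pi^2/16$. The pole is the unique mean by Lemmas 2.1 and 2.3.

This law is not smeary, since $H=2I/m$ and $\mathfrak m_\infty=m^2$. Nevertheless,
$$\mathfrak m_n\sim\Big(\frac{32n}{3\pi^2}\Big)^{2/3}\qquad\text{throughout }1\ll n\ll m^3 .$$

**Remark 4.6 (Sharpness of the range).** The limit zero in (4.2) cannot be replaced by a small constant. Take a rotationally symmetric law with constant $R$ and $\lambda=t/m$, where $t>0$ is fixed. If $n$ grows fast enough with $m$, Remark 3.6 gives $\mathfrak m_n\sim m^2/(1+t)^2$, while $n\theta_n^2/V\sim m^2/t^2$. Here $n\theta_n^2\kappa^2\to\pi^2/(4t^2)$, which is arbitrarily small for large $t$.

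## 5. Application to geometric statistics: estimating the finite-sample error

### 5.1. The general plug-in estimator

Let $H_n$ and $\Sigma_n$ be the Hessian and the tangent covariance of the empirical law at $\hat\mu_n$. Put $\widehat\Gamma_n:=4H_n^{-1}\Sigma_nH_n^{-1}$ whenever $H_n$ is invertible. These are the general estimators of Pal (2026, Section 7). The next result shows that they follow the effective center.

**Theorem 5.1 (Consistency of the Hessian correction).** *Consider effective centers satisfying Assumption 3.2 with fixed $\delta$, and let $N\to\infty$. Then $H_n$ is positive definite with probability tending to one, and*
$$\hat\lambda=\ell+O_{\mathbb P}(n^{-1/2}),\qquad\frac{\operatorname{tr}\widehat\Gamma_n}{\operatorname{tr}\Gamma}=1+O_{\mathbb P}(N^{-1/2}).$$

*Proof.* We use the notation of Section 3. By Theorem 3.4, $|\hat\mu_n-a|=O_{\mathbb P}(s)$, and $s\le C/\sqrt N$. So we may work on $\Omega\cap\{|\hat\mu_n-a|\le\delta/4\}$.

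**Step 1: the multiplier.** By the fundamental theorem of calculus and (3.4), $g_n(\hat\mu_n)-g_n(y)=-\bar B(\hat\mu_n-y)$ with $0\preceq\bar B\preceq CM$. Using (2.2),
$$(\hat\lambda-\ell-\zeta)\,\hat\mu_n=e-\big((\ell+\zeta)I+\bar B\big)(\hat\mu_n-y).$$
Lemma 3.3 therefore gives
$$|\hat\lambda-\ell-\zeta|\,\|\hat\mu_n\|_*=O_{\mathbb P}\big(\sqrt{\sigma/n}\big).$$
Since $\zeta=O_{\mathbb P}(n^{-1/2})$, it suffices to show that $\|\hat\mu_n\|_*\ge\sqrt\sigma/C$ with probability tending to one. For $\sigma\le1$, this follows from $M\preceq CI$.

Let $\sigma>1$. Since $Ga=0$,
$$\|y\|_*^2\ge y^{\mathsf T}Gy=\|\Delta\|_*^2-\tau^{-1}\langle\Delta,M^{-1}a\rangle^2.$$
By (3.2), the subtracted term has mean at most $C/N$. By (2.4) and (3.2), $\operatorname{Var}\|\Delta\|_*^2\le C\sigma/N$. Finally,
$$\|\hat\mu_n-y\|_*\le\|\hat\mu_n-y\|/\ell=O_{\mathbb P}\big(\sqrt{\sigma/N}\big).$$
Hence $\|\hat\mu_n\|_*\ge(1-o_{\mathbb P}(1))\sqrt\sigma$, which proves the first assertion.

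**Step 2: the inverse Hessian.** Write $\hat M:=\hat\lambda I+B_n(\hat\mu_n)=M+E_1+E_2$, where
$$E_1:=(\hat\lambda-\ell)I+B_n(a)-B(a),\qquad E_2:=B_n(\hat\mu_n)-B_n(a).$$
Then $\|E_1\|_{\rm op}=O_{\mathbb P}(n^{-1/2})$ and $\pm E_2\preceq C|\hat\mu_n-a|\,M$. So $M/2\preceq\hat M\preceq2M$ with probability tending to one. The compression of $\hat M$ to $\hat\mu_n^\perp$ is $H_n/2$, which is therefore positive definite.

For $p\ne0$, let $v_p$ be the unit vector along $\hat M^{-1/2}p$, and put
$$G_p:=\hat M^{-1/2}(I-v_pv_p^{\mathsf T})\hat M^{-1/2}.$$
Then $G_{\hat\mu_n}=2H_n^{-1}$, extended by zero on $\hat\mu_n$. We compare this matrix with $G$ in the seminorm
$$|A|_n:=(P_n|AX|^2)^{1/2}=\|AS_n^{1/2}\|_{\rm HS}\le\|A\|_{\rm op}.$$

The resolvent identity on $a^\perp$ gives $G-G_a=G_a(E_1+E_2)G$. Since $\mathbb E|G|_n^2\le Cns^2$,
$$|G_aE_1G|_n\le(2/\ell)\,\|E_1\|_{\rm op}|G|_n=O_{\mathbb P}(s/\ell).$$
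Both $G_aM^{1/2}$ and $M^{1/2}G$ have operator norm at most $C/\sqrt\ell$. Hence $|G_aE_2G|_n=O_{\mathbb P}(s/\ell)$ as well.

Next, $|v_{\hat\mu_n}-v_a|=O_{\mathbb P}(s/\sqrt\ell)$, because $|\hat M^{-1/2}a|\ge1/C$. By (3.4), $\|\hat M^{-1/2}S_n^{1/2}\|_{\rm op}\le C$. So $|G_{\hat\mu_n}-G_a|_n=O_{\mathbb P}(s/\ell)$. Altogether,
$$|G_{\hat\mu_n}-G|_n=O_{\mathbb P}(s/\ell)=O_{\mathbb P}\big(\sqrt{\operatorname{tr}\Gamma/N}\big).$$

**Step 3: the trace.** We have
$$\operatorname{tr}\widehat\Gamma_n=P_n\big[w(\langle X,\hat\mu_n\rangle)^2\,|G_{\hat\mu_n}X|^2\big].$$
Replacing $\hat\mu_n$ by $a$ in the weights changes this by a factor $1+O_{\mathbb P}(s)$. Step 2 allows us to replace $G_{\hat\mu_n}$ by $G$. The resulting average $P_n|\psi|^2$ has mean $\operatorname{tr}\Gamma\ge\delta$ and variance at most $C\operatorname{tr}\Gamma/N$. The second assertion follows. ∎

Suppose, in the setting of Proposition 3.5, that $N/\log n\to\infty$. Theorems 3.4 and 5.1 then give
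$$1-o_{\mathbb P}(1)\le\frac{V\mathfrak m_n}{\operatorname{tr}\widehat\Gamma_n}\le2+o_{\mathbb P}(1).$$
If the law is invariant under the geodesic reflection at $\mu$, then $a=|a|\mu$, by uniqueness of the minimizer defining $a$. In that case $|a-\mu|\le s^2$, and the ratio tends to $1$.

### 5.2. The radial plug-in estimator

For rotationally symmetric laws, Pal (2026) proposes the simpler Hessian estimator $2\hat hI$, where $\hat h:=\hat\lambda+(1-\hat\lambda)/m$. Define
$$\boxed{\ \hat\theta_n:=\arcsin\min\Big\{1,\ \frac{\sqrt{F_n(\hat\mu_n)/n}}{\hat h}\Big\},\ }$$
with $\hat\theta_n:=\pi/2$ if $\hat h=0$. The next theorem shows that this statistic estimates the realized error of the sample mean, without any symmetry.

**Theorem 5.2 (Estimation of the realized error).** *Under the assumptions of Theorem 4.2, suppose also that $\kappa\log n\to0$. Then, in probability,*
$$\frac{\hat\theta_n}{d(\hat\mu_n,\mu)}\to1,\qquad\frac{n\hat\theta_n^2}{F_n(\hat\mu_n)\,\mathfrak m_n}\to1 .$$

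*Proof.* We use the notation of the proof of Theorem 4.2, and first show that no observation is too close to $-\hat\mu_n$.

Condition on $X_i$, with $Z_i\ne0$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\ne i}\langle Z_i,Y_j\rangle\Big|>\tfrac14|Z_i|\sqrt{nV}\Big)\le2\exp\Big(-\frac1{C(\kappa+n^{-1/2})}\Big)=o(1/n).$$
So, with probability tending to one, $|\langle Z_i,u\rangle|\le|Z_i|/2$ for all $i$. On that event,
$$|X_i+q|^2\ge(T_i+c)^2+\tfrac12(|Z_i|^2+s^2)\ge1+cT_i\ge s^2/2.$$
Put $\hat T_i:=\langle X_i,\hat\mu_n\rangle$. By (4.8), $1+\hat T_i\ge(1+cT_i)/4$ for all $i$, with probability tending to one. Hence $k\le Ck(cT_i)$ on the interval between $cT_i$ and $\hat T_i$.

Differentiating in $t'$ shows that $(w(t')-w(t))^2\le D(t',t)\sup k$, where the supremum is over the interval between $t$ and $t'$. Cauchy–Schwarz, (4.7) and (4.8) now give
$$|\langle g_n(\hat\mu_n)-g_n(c\mu),u\rangle|\le C\sqrt{D_n(\hat\mu_n)\,J}=o_{\mathbb P}(\ell s).$$
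By (2.2) and (4.6), this means that $\hat\lambda\langle\hat\mu_n,u\rangle=\ell s(1+o_{\mathbb P}(1))$. Since $\langle\hat\mu_n,u\rangle=s(1+o_{\mathbb P}(1))$, we get $\hat\lambda/\ell\to1$ in probability.

We have $m\kappa\ge\operatorname{tr}K\ge V/C$, so $1/m=o(\ell)$. Hence $\hat h/\ell\to1$ as well. Finally,
$$|F_n(\hat\mu_n)-F_n(\mu)|\le2|g_n(c\mu)|\,|\hat\mu_n-\mu|+D_n(\hat\mu_n)+D_n(\mu)=O_{\mathbb P}(\ell s),$$
so $F_n(\hat\mu_n)/V\to1$. Therefore $\hat\theta_n/\theta_n\to1$ in probability, and Theorem 4.2 completes the proof. ∎

### 5.3. Confidence balls and a two-sample statistic

**Corollary 5.3 (Modulation-aware inference under smeariness).** *Fix $\varepsilon\in(0,1)$.*

1. *Under the assumptions of Theorem 5.2, the ball around $\hat\mu_n$ of radius $(1+\varepsilon)\hat\theta_n$ contains $\mu$ with probability tending to one. The ball of radius $(1-\varepsilon)\hat\theta_n$ contains $\mu$ with probability tending to zero.*

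2. *Let two independent samples on the same sphere each satisfy those assumptions. Index their means and their predicted and estimated errors by $j=1,2$, and set*
$$W:=\frac{1-\cos d(\hat\mu_1,\hat\mu_2)}{1-\cos\hat\theta_1\cos\hat\theta_2}.$$
*If $\mu_1=\mu_2$, then $W\to1$ in probability. If $\theta_1,\theta_2\to0$ and $d^2(\mu_1,\mu_2)\ge2\varepsilon(\theta_1^2+\theta_2^2)$, then $\mathbb P(W>1+\varepsilon)\to1$.*

*Proof.* Part (1) is immediate from Theorem 5.2.

For part (2), put $c_j:=\cos\theta_j$, $s_j:=\sin\theta_j$ and $v:=c_1\mu_1-c_2\mu_2$. Since $\|\Sigma_j\|_{\rm op}\to0$, we have $\langle u_j,v\rangle=o_{\mathbb P}(|v|)$. By independence, also $\langle u_1,u_2\rangle=o_{\mathbb P}(1)$. Expansion (4.3) gives
$$|\hat\mu_1-\hat\mu_2|^2=(1+o_{\mathbb P}(1))\,(|v|^2+s_1^2+s_2^2).$$
Moreover, $\cos\hat\theta_j-c_j=o_{\mathbb P}(s_j^2)$ and $1-c_1c_2\ge s_j^2/2$. Therefore
$$W=(1+o_{\mathbb P}(1))\,\frac{1-c_1c_2\cos d(\mu_1,\mu_2)}{1-c_1c_2}.$$
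Both claims follow. ∎

**Remark 5.4 (Relation with earlier corrections).** Hundrieser, Eltzner and Huckemann (2020) correct for finite sample smeariness by the bootstrap. Pal (2026) uses the plug-in Hessian, for a fixed law with positive definite $H$.

Some restriction of this kind is needed in fixed dimension. For a rotationally symmetric law that avoids the antipode and has a quartic Fréchet function, $\hat h$ is proportional to $d^2(\hat\mu_n,\mu)$ to leading order. After rescaling, it has a nondegenerate limit law. In high dimension that distance concentrates, so the same estimator becomes ratio-consistent for the actual error.
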